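# How Far Can a Distance Go for Protein Function Prediction? Random Metrics with Near-Optimal Worst-Case Error on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Function prediction in protein-protein interaction (PPI) networks often lets annotated proteins vote, with weights taken from a network distance such as the diffusion state distance (DSD). We ask how good the best distance is. We assume that the network is connected and that proteins are annotated correctly and independently with probability $p\le 1/2$. Methods are judged by their worst-case expected error as a function of the cut size of the true labeling.

We show that every such network has a random hierarchical clustering, independent of $p$ and of the labels, with two properties. At annotation rate $(1+\varepsilon)p$, its nearest neighbor rule matches every concave error bound attained at rate $p$ by a label-blind weighted vote, up to a factor depending only on $\varepsilon$. It also matches every such bound attained by *any* algorithm up to a factor $O_\varepsilon(\log(1/p))$, whatever the size of the network. A hierarchy with the second property can be sampled in polynomial time. If the annotation probabilities are known, a random metric has both properties without extra annotations. On some networks no vote avoids the logarithm, and voting with DSD can lose a factor linear in the size of the network.

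## Introduction

Many proteins in a PPI network have no known function, and their position relative to annotated proteins is important evidence about what they do. This evidence has been exploited by neighbor voting [1], multiway cuts [2], simulated flow [3] and harmonic functions [4]. Cao et al. [5] introduced DSD, the $L_1$ distance between the expected visit counts of two random walks. On the yeast network, a plain vote among DSD neighbors outperformed the cut and flow methods that they tested.

Their finding raises two questions. Which distance is best for a given network? And how much is lost by committing to a distance before seeing any labels?

Later theory connects DSD to Green's functions [6] and to multiscale cluster structure [7], but does not compare it with the best possible predictor. The closest results concern online prediction of vertex labels. Herbster et al. [8] and Cesa-Bianchi et al. [9] apply a nearest neighbor rule to a linearized spanning tree. Under a connectivity assumption, the rule of [9] is optimal for a resistance-weighted cut size, up to factors logarithmic in the network size $n$. Fakcharoenphol and Kijsirikul [10] reduce online prediction to routing, and ask for an algorithm that is optimal on general graphs. Räcke's random hierarchies [11] serve all routing problems at once, at the price of a factor $O(\log n)$.

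We answer both questions for randomly chosen annotations, the setting of cross validation. None of our factors depends on $n$.

### Motivation for a New Distance

When $u$ copies the label of $v$, think of the label as traveling along a path. The copy can be wrong only if the path contains an edge whose ends have different labels. A distance therefore makes few errors if its transfers can be routed so that no edge carries many of them [10].

Neighborhoods must also be large enough to contain an annotated protein. A linear program describes the best compromise between these two requirements. We show that its value is a lower bound for competing methods, and that one hierarchy nearly attains it at every annotation rate.

### Definition of the Prediction Task

Let $G=(V,E)$ be connected, with $n\ge2$ vertices and positive edge weights $w_{xz}$. Write $W$ for the total weight and $w_{\min}$ for the least. A *labeling* $y$ maps $V$ to an arbitrary set, and $\mathrm{cut}(y)$ is the weight of the edges whose ends have different labels. This is the quantity minimized by the multiway cut method.

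The annotated set $T$ contains each $v$ independently with probability $p_v\in[p,1)$, where $0<p\le1/2$. "At rate $p$" means that every $p_v$ equals $p$. A *predictor* knows $G$ and the $p_v$, sees $T$ and $y|_T$, and labels every vertex. Its expected number of wrong labels is $\mathrm{Err}(y)$. The labeling is fixed before $T$ and the predictor's random choices are drawn.

A predictor has the *guarantee* $(a,b)$, where $a,b\ge0$, if
$$\mathrm{Err}(y)\le a+b\,\mathrm{cut}(y)\quad\text{for every binary }y.$$
Every nondecreasing concave error bound is an infimum of such guarantees. The *minimax error* $R(\Phi)$ is the infimum over predictors of $\max\{\mathrm{Err}(y): y\text{ binary},\ \mathrm{cut}(y)\le\Phi\}$.

A *vote* is a predictor that gives each vertex a probability vector on $T$ and outputs a label of largest total weight. The vector may be random and may depend on anything except the labels. If $T$ is empty, all of a vote's answers count as wrong. Votes include weighted and unweighted nearest neighbor voting in any label-blind distance, as well as the harmonic method [4].

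### Characteristics of the New Distances

We say that a rule satisfies the *comparison bounds* with constant $C$ if the following hold for every labeling $y$, with any number of labels.

- **(A)** If some vote has the guarantee $(a,b)$, then $\mathrm{Err}(y)\le C\,(a+b\,\mathrm{cut}(y))$.
- **(B)** If some predictor has the guarantee $(a,b)$, then $\mathrm{Err}(y)\le C\,(a+b\ln(1/p)\,\mathrm{cut}(y))$.
- **(C)** $\mathrm{Err}(y)\le C\ln(1/p)\,\big(R(\mathrm{cut}(y))+1/p\big)$.

Theorem 1 gives one random hierarchy that satisfies these bounds for all $p$, when it receives annotations at $1+\varepsilon$ times the rate of its competitors. Theorem 2 removes the extra annotations when the $p_v$ are known. In particular, at $p=1/2$ a nearest neighbor rule matches the guarantees of all algorithms up to a universal constant. Theorem 3 shows that the logarithm is necessary. We obtain (B) and (C) in polynomial time, but claim no efficient construction for (A).

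## Methods

### A Linear Program for Label Transfer

Write $\delta_y(u,v)=\mathbf 1[y_u\ne y_v]$, and identify a set $S\subseteq V$ with its indicator labeling. Let $\mathcal M$ be the cone of pseudometrics on $V$. Let $\mathcal L\subseteq\mathcal M$ be the cone of nonnegative combinations of the $\delta_S$, that is, of $L_1$ pseudometrics. Both cones are polyhedral and contain every $\delta_y$, including the discrete metric.

Throughout, $\mathcal C$ denotes either cone. The choice $\mathcal L$ will give (A), and the choice $\mathcal M$ will give polynomial time.

For $d\in\mathcal M$, put $w(d)=\sum_{xz\in E}w_{xz}d(x,z)$, so that $w(\delta_y)=\mathrm{cut}(y)$. Let $B(u,r)$ be the closed $d$-ball. Give each vertex the *mass* $m(v)=-\ln(1-p_v)\ge p$, and put $m_u(r)=m(B(u,r))$. A set $S$ misses $T$ with probability $e^{-m(S)}$. With $d(u,\emptyset)=\infty$, define
$$\psi(u)=\mathbb E\min(1,d(u,T))=\int_0^1e^{-m_u(r)}\,dr,\qquad \Psi(d)=\sum_u\psi(u),$$
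$$U(\Phi)=\max_{d\in\mathcal C,\ w(d)\le\Phi}\Psi(d),\qquad A(\beta)=\max_{d\in\mathcal C}\big(\Psi(d)-\beta w(d)\big).$$
Since $\Psi$ is a minimum of finitely many affine functions, linear programming duality gives
$$U(\Phi)=\inf_{\beta>0}\big(A(\beta)+\beta\Phi\big).\tag{1}$$

This program is related to spreading metrics [12]. As in [11,13], we turn statements about individual metrics into a random construction by duality. The algorithmic form follows [14].

**Lemma 1.** Let $\mathcal K$ be a polyhedral cone, and let $F_1,\dots,F_N$ be linear functionals with $\min_iF_i(x)\le0$ for every $x\in\mathcal K$. Then some convex combination of the $F_i$ is nonpositive on $\mathcal K$.

Suppose also that $\mathcal K$ has polynomially many defining inequalities, that all coefficients have polynomial bit length, and that an $F_i$ with $F_i(x)\le0$ can be computed from $x$ in polynomial time. Then the combination can be computed in polynomial time.

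**Proof.** The system "$x\in\mathcal K$ and $F_i(x)\ge1$ for all $i$" is infeasible, so Farkas' lemma gives the combination. Under the additional hypotheses the system has a separation oracle. The ellipsoid method [15] then finds an infeasible subsystem of polynomial size, whose multipliers solve an explicit linear program. ∎

We also use two standard devices.

**Random partitions** (see [16]). Let $d=\sum_Sc_S\delta_S\in\mathcal L$ and $t>0$. Select each cut $S$ independently with probability $1-e^{-c_S/t}$, and let $\mathcal P(d,t)$ be the common refinement of the selected cuts. Vertices $x,z$ share a cell with probability $e^{-d(x,z)/t}$.

**Windows** (compare [17]). Let $\zeta$ equal $1$ on $[1,2]$, vanish outside $(1/2,3)$, and be linear on the two remaining intervals. Given $\rho:V\to[0,\infty)$ that is 1-Lipschitz for $d$, its *window* at scale $t$ is $\phi_t(x)=\zeta(\rho_x/t)$. Then
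$$|\phi_t(x)-\phi_t(z)|\le\frac{2d(x,z)}t,\qquad \int_0^\infty\mathbf 1[\phi_t(x)+\phi_t(z)>0]\,\frac{dt}t\le2\ln6<3.6.\tag{2}$$

### Labelings That Are Hard to Predict

We first extract from $d$ a family of sets that have small boundaries and often miss $T$. Put
$$\tau_u=\min\big(1,\ \inf\{r\ge0:m_u(r)>10\}\big).$$
This function is 1-Lipschitz for $d$.

**Lemma 2.** For every $d\in\mathcal M$ there are measures $\nu_1,\nu_2$ on the nonempty subsets of $V$ with the following properties, where $h_i(u)=\sum_{S\ni u}\nu_i(S)e^{-m(S)}$.

1. $\nu_i\{S:u\in S\}\le1/5$ for all $u$ and $i=1,2$.
2. The sets that contain $x$ but not $z$ have $\nu_1$-measure at most $2(2+\ln(10/p))\,d(x,z)$, and $\nu_2$-measure at most $5\,d(x,z)$.
3. $\psi(u)\le\min(10h_1(u),\,2\tau_u)+20h_2(u)$ for all $u$.

**Proof.** Both measures are integrals over $r\in(0,1/5)$ with respect to $dr$.

For $\nu_1$ we use the partition of Calinescu, Karloff and Rabani [18], with a telescoping analysis like that of [19]. Order $V$ uniformly at random, and assign each vertex to the first *center* $v$ within distance $r$ of it. Keep the cell of $v$ if $m_v(2r)\le10$. Weight each nonempty set by the probability that it is a kept cell.

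For $\nu_2$, call $(v,r)$ *isolated* if $m_v(r/4)>5$ and $m_v(4r)-m_v(r/4)\le5$. Each isolated pair gives the ball $B(v,r)$ the weight $m(v)/m_v(4r)$.

*Property 1.* Cells are disjoint. Also, $v\in B(u,r)$ implies $m_v(4r)\ge m_u(r)$. So in either construction the sets containing $u$ have total weight at most $1$ for each $r$.

*Property 2 for $\nu_1$.* Put $\delta=d(x,z)$ and $N=\lfloor10/p\rfloor$. If $x$ lies in the kept cell of $v$, then $B(x,r)\subseteq B(v,2r)$ has at most $N$ points. Let $i=|B(x,r-\delta)|$ and $j=|B(x,r+\delta)|$, where balls of negative radius are empty. The vertices $x,z$ share a cell whenever the first vertex of the larger ball lies in the smaller. So they are separated with probability at most $1-i/j$.

Let $H_k$ be the $k$th harmonic number, with $H_0=0$, and put $\eta(t)=\min(H_{|B(x,t)|},H_N+1)$. When $i\le N$,
$$1-i/j\le\min(1,H_j-H_i)\le\eta(r+\delta)-\eta(r-\delta).$$
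The right side integrates to at most $2\delta(H_N+1)\le2\delta(2+\ln(10/p))$.

*Property 2 for $\nu_2$.* Radii $r\le4\delta$ contribute at most $4\delta$. Suppose that $r>4\delta$, that $(v,r)$ is isolated, and that $B(v,r)$ contains $x$ but not $z$. Then $r<d(v,z)<5r/4$. Hence
$$B(z,3r/4)\subseteq B(v,4r)\setminus B(v,r/4),\qquad B(v,r/4)\subseteq B(z,3r/2).$$
So $r^*=\min\{t:m_z(t)>5\}$ satisfies $3r/4<r^*\le3r/2$. The ball $B^*=B(z,5r^*/3)$ does not depend on $(v,r)$, and $v\in B^*\subseteq B(v,4r)$. For each $v$, the relevant radii lie in $[d(v,x),d(v,z))$, an interval of length at most $\delta$. The total contribution is at most $\sum_{v\in B^*}\delta\,m(v)/m(B^*)=\delta$.

*Property 3.* Call $r$ *good* if $m_u(5r)-m_u(r/8)\le5$. We have $\int_0^{1/5}e^{-m_u(5r)}dr=\psi(u)/5$. The radii that are not good contribute at most
$$e^{-5}\int_0^{1/5}e^{-m_u(r/8)}dr\le8e^{-5}\psi(u)\le\psi(u)/10.$$
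So the good radii contribute at least $\psi(u)/10$. They are of two kinds.

If $m_u(r/8)\le5$, then $m_u(5r)\le10$. The cell of $u$ is then kept and lies in $B(u,5r)$. These radii contribute at most $h_1(u)$, and also at most $\tau_u/5$.

If $m_u(r/8)>5$, then $(v,r)$ is isolated for every $v\in B(u,r/8)$. The corresponding balls contain $u$, lie in $B(u,5r)$, and have total weight at least $m_u(r/8)/m_u(5r)\ge1/2$. These radii contribute at most $2h_2(u)$. ∎

**Lemma 3.** Put $\Lambda=4\ln(1/p)+28$. For all $\Phi\ge0$:

1. If a predictor has the guarantee $(a,b)$, then $U(\Phi)\le30(a+\Lambda b\Phi)$.
2. $U(\Phi)\le240\Lambda R(\Phi)+15\Lambda/p$.
3. If $\mathcal C=\mathcal L$ and a vote has the guarantee $(a,b)$, then $U(\Phi)\le C_0(a+b\Phi)$ for a universal constant $C_0$.

**Proof.** Take $d\in\mathcal C$ with $w(d)\le\Phi$. Put $\nu=\nu_1+\nu_2$ and $h=h_1+h_2$. By Lemma 2,
$$\sum_S\nu(S)\,\mathrm{cut}(S)\le\Lambda\Phi,\qquad\sum_uh(u)\ge\Psi(d)/20.$$

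*Part 1.* We use a form of Assouad's argument [20]. Draw a Poisson process of sets with intensity $\nu$, and let $y_u$ be the parity of the number of drawn sets containing $u$. Then $\mathrm{cut}(y)$ is at most the sum of the cuts of the drawn sets.

Fix $u$ and $T$. Call a set *hidden* if it contains $u$ and misses $T$. The number of hidden sets drawn is Poisson with some mean $\theta\le2/5$, and the average of $\theta$ over $T$ is $h(u)$.

Condition on the other drawn sets and on the predictor's random choices. This fixes its answer at $u$, while $y_u$ differs according to whether zero or one hidden set is drawn. Thus, with conditional probability at least $\theta e^{-\theta}\ge2\theta/3$, at most one hidden set is drawn and the answer is wrong. Averaging gives $\frac23\sum_uh(u)\le a+b\Lambda\Phi$, which proves part 1.

*Part 2.* Replace $\nu$ by $\nu/(4\Lambda)$ and discard the sets with $\mathrm{cut}(S)>\Phi/2$. They have total measure at most $1/2$, and each satisfies $|S|e^{-m(S)}\le1/(ep)$.

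Repeat the argument of part 1. With probability at least $1/2$, the drawn sets that are not hidden have total cut at most $\Phi/2$. On that event, adding at most one hidden set leaves $\mathrm{cut}(y)\le\Phi$. Hence
$$R(\Phi)\ge\frac13\Big(\frac{\Psi(d)}{80\Lambda}-\frac1{2ep}\Big),$$
which proves part 2.

*Part 3.* The argument of part 1, applied to $\nu_2$ alone, gives $\sum_uh_2(u)\le\frac32(a+10b\Phi)$. By property 3 of Lemma 2, it remains to prove the following.

**Claim 1.** $\sum_u\tau_u\le20e^{10}(a+18b\Phi)$.

Choose $t,\omega$ independently and uniformly in $(0,1)$, and let $\phi_t$ be the window of $\tau$. Draw $\mathcal P(d,t/3)$ and mark its cells independently with probability $1/5$. Put $y_x=1$ if the cell of $x$ is marked and $\phi_t(x)>\omega$, and put $y_x=0$ otherwise.

Given $t$, an edge $xz$ is cut with probability at most $5d(x,z)/t$, and it is never cut if both windows vanish. By (2), $\mathbb E\,\mathrm{cut}(y)\le18\Phi$.

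Fix $u$. With probability $\tau_u/2$ we have $t<\tau_u\le2t$. Then $m_u(t)\le10$, so $T$ misses $B(u,t)$ with probability at least $e^{-10}$. Fix such $t$ and $T$, and fix the voting weights, which are independent of $y$.

Now $y_u=1$ with probability $1/5$. Given this, each $v\in T$ has $y_v=1$ with probability at most $e^{-3}+1/5<1/4$. By Markov's inequality, the vote is then wrong with probability at least $1/2$. So $u$ is mislabeled with probability at least $e^{-10}\tau_u/20$. Summing over $u$ proves the claim. ∎

### A Metric for Known Annotation Probabilities

The *nearest neighbor rule* of a metric copies the label of the closest annotated vertex.

**Lemma 4.** There is a random metric without ties, depending only on $G$ and the $p_v$, whose nearest neighbor rule satisfies $\mathrm{Err}(y)\le4U(\mathrm{cut}(y))$ for every labeling $y$.

**Proof.** Fix an order on the unordered pairs of vertices, to break ties. For $d\in\mathcal C$, define a rule $N_d$ as follows. An annotated vertex keeps its label. Any other vertex copies from its $d$-nearest annotated vertex if their distance is less than $1$, and otherwise abstains. There are only finitely many such rules.

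Let $\mathrm{abs}(d)$ be the expected number of abstentions. Let $\mathrm{len}_d(\ell)$ be the expected sum of $\ell(u,v)$ over the copies made. Then $\mathrm{abs}(d)+\mathrm{len}_d(d)=\Psi(d)$.

Fix $\beta>0$. For $\ell\in\mathcal C$ and $\mu>0$, the choice $d=\ell/\mu$ gives
$$\mu\,\mathrm{abs}(d)+\mathrm{len}_d(\ell)\le\mu A(\beta)+\beta w(\ell).$$
For $\mu=0$, the discrete metric satisfies the same inequality. Lemma 1, on the cone $\mathcal C\times[0,\infty)$, yields a random $d$ with
$$\mathbb E\,\mathrm{abs}(d)\le A(\beta),\qquad\mathbb E\,\mathrm{len}_d(\ell)\le\beta w(\ell)\quad\text{for all }\ell\in\mathcal C.\tag{3}$$

Put $Z=\sum_v(1-p_v)$ and $\beta_j=2^jZ/(2W)$. Let $J$ be least with $\beta_J\ge n/w_{\min}$. For $0\le j\le J$, draw $d_j$ satisfying (3) with $\beta=\beta_j$.

Sort the pairs $\{u,v\}$ first by the least $j$ with $d_j(u,v)<1$, then by that value $d_j(u,v)$, and then by the fixed order. Pairs with no such $j$ come last. Give the pair of rank $i$ the distance $1+i/n^2$. These values lie in $[1,2]$, so they form a metric. Its nearest neighbor rule agrees, at each vertex, with the first $N_{d_j}$ that does not abstain there.

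Let $\Phi=\mathrm{cut}(y)$, and consider three ranges of $\beta$.

- If $\beta_0\le\beta\le\beta_J$, choose $j$ with $\beta\le\beta_j<2\beta$. An error requires that $N_{d_j}$ abstains or that some $N_{d_i}$ with $i\le j$ copies wrongly. By (3) with $\ell=\delta_y$, we get $\mathrm{Err}(y)\le A(\beta)+4\beta\Phi$.
- If $\beta<\beta_0$, the discrete metric shows that $A(\beta)\ge Z/2$, while $\mathrm{Err}(y)\le Z$.
- If $\beta>\beta_J$ and $y$ is not constant, then $\mathrm{Err}(y)\le n\le\beta\Phi$. If $y$ is constant, then $\mathrm{Err}(y)=\Psi(0)\le A(\beta)$.

Now apply (1). ∎

### Formal Properties of the Hierarchy

A *hierarchy* is a sequence of successively coarser partitions of $V$ into *modules*, running from the singletons to $\{V\}$. The first level at which two vertices share a module is an ultrametric. Its nearest neighbor rule breaks ties at random: each vertex finds its smallest module that has an annotated member, and copies from a uniformly chosen such member.

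We describe a partition by a map $c:V\to V$, and write $[u]_c=\{v:c(v)=c(u)\}$. The first step is a greedy clustering in the style of Mettu and Plaxton [21].

**Lemma 5.** Let $\ell\in\mathcal M$, and let $f:(0,\infty)\to[0,\infty)$ be nonincreasing. With balls taken in $\ell$, put
$$\rho_u=\min_{r\ge0}\max\big(r,\ f(|B(u,r)|)\big).$$
Then $\rho$ is 1-Lipschitz. Moreover, there is a map $g:V\to V$ such that $g(u)=g(v)$ whenever $\ell(u,v)=0$, and
$$\ell(u,g(u))\le2\rho_u,\qquad f(|[u]_g|)\le3\rho_u\quad\text{for all }u.$$

**Proof.** The Lipschitz property follows from $B(u,r)\subseteq B(v,r+\ell(u,v))$.

Scan the vertices in order of increasing $\rho$. Make $u$ a center unless some center already lies within distance $2\rho_u$. Let $g$ send each vertex to its nearest center, breaking ties by a fixed order on the centers. Then $\ell(u,g(u))\le2\rho_u$.

Distinct centers $z,z'$ are more than $2\max(\rho_z,\rho_{z'})$ apart, so $g$ sends all of $B(z,\rho_z)$ to $z$. For $z=g(u)$, this gives
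$$f(|[u]_g|)\le f(|B(z,\rho_z)|)\le\rho_z\le3\rho_u.\qquad∎$$

Fix $\varepsilon\in(0,1)$, and put $\xi=\varepsilon/5$, $\gamma=1-\xi$ and $M=1080/\xi^2$. For $s=1,\dots,n$, define
$$\Gamma_s(d)=\sum_u\int_0^1\Big(1-\frac{\gamma^2|B(u,r)|}{s}\Big)_+dr,\qquad A_s(\beta)=\max_{d\in\mathcal C}\big(\Gamma_s(d)-\beta w(d)\big).$$
These are analogues of $\Psi$ and $A$ that involve no annotation rate. The next lemma coarsens a given partition while controlling all module sizes at once.

**Lemma 6.** For every $\beta>0$ and $c:V\to V$, there is a random map $c':V\to V$, constant on each $[u]_c$, such that for all $\ell\in\mathcal C$ and all $s$,
$$\mathbb E\sum_u\ell(u,c'(u))\le M\Big(\beta w(\ell)+\sum_u\ell(u,c(u))\Big),$$
$$\mathbb E\,\#\{u:|[u]_{c'}|\le s\}\le MA_s(\beta).$$

**Proof.** Fix $\ell\in\mathcal C$ and $\mu_1,\dots,\mu_n\ge0$. Put
$$X=\sum_u\ell(u,c(u)),\qquad Y=\beta w(\ell)+\sum_s\mu_sA_s(\beta).$$
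We will find a map $c'$, constant on each $[u]_c$, with
$$\sum_u\ell(u,c'(u))+\sum_s\mu_s\,\#\{u:|[u]_{c'}|\le s\}\le M(X+Y).\tag{4}$$
This suffices. Both sides are linear in $(\ell,\mu)$, so Lemma 1 gives one random $c'$ that satisfies (4) in expectation for all $(\ell,\mu)$. Setting $\mu=0$ gives the first assertion, and setting $\ell=0$ gives the second.

Apply Lemma 5 to $\ell$ and $f(x)=\sum_s\mu_s\mathbf 1[x\le s/\gamma]$, obtaining $\rho$ and $g$.

**Claim 2.** $\sum_u\rho_u\le30Y/\xi$.

Before proving the claim, we deduce (4) from it. The map $g$ need not respect the old partition, so we use a nesting step (compare [22]). Apply Lemma 5 again, to
$$\ell'(u,v)=\ell(c(u),c(v)),\qquad f'(x)=f(x/\gamma)=\sum_s\mu_s\mathbf 1[x\le s],$$
obtaining $\rho'$ and $g'$. Put $c'=c\circ g'$. This map is constant on each $[u]_c$, and $[u]_{c'}\supseteq[u]_{g'}$. Also $\ell(u,c'(u))\le\ell(u,c(u))+2\rho'_u$. So the left side of (4) is at most $X+5\sum_u\rho'_u$.

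To bound $\rho'$, put $q(u)=\ell(c(u),g(u))\le\ell(u,c(u))+2\rho_u$. Let $Q=[u]_g$, and let $\bar q$ be the average of $q$ on $Q$. At least $\gamma|Q|$ members $v$ of $Q$ have $q(v)\le\bar q/\xi$, and each of them satisfies $\ell'(u,v)\le q(u)+\bar q/\xi$. Since $f'(\gamma|Q|)=f(|Q|)\le3\rho_u$, we get
$$\rho'_u\le q(u)+\bar q/\xi+3\rho_u.$$
Summing gives $\sum_u\rho'_u\le(7/\xi)(X+\sum_u\rho_u)$. The left side of (4) is therefore at most $(36/\xi)(X+\sum_u\rho_u)$, and Claim 2 gives (4).

**Proof of Claim 2.** Let $V_t=\{u:t<\rho_u\le2t\}$, so that $\int_0^\infty|V_t|\,dt=\frac12\sum_u\rho_u$. This set is empty unless $t<\sum_s\mu_s$. For such $t$, let $s(t)$ be the largest $s$ with $\mu_s+\dots+\mu_n>t$. Then $s(t)=s$ on an interval of length $\mu_s$.

If $u\in V_t$, then $f(|B(u,t)|)>t$. Hence the $\ell$-ball $B(u,t)$ has at most $s(t)/\gamma$ points.

Let $\phi_t$ be the window of $\rho$, and define
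$$d_t(x,z)=|\phi_t(x)-\phi_t(z)|+2\min(\phi_t(x),\phi_t(z))\big(1-e^{-\ell(x,z)/t}\big).$$

We check that $d_t\in\mathcal C$. For $\omega\in(0,1)$, let $S_\omega=\{\phi_t>\omega\}$. Let $\Delta_\omega(x,z)$ equal $2(1-e^{-\ell(x,z)/t})$, $1$ or $0$, according as $S_\omega$ contains both, one or neither of $x,z$. Each $\Delta_\omega$ is a pseudometric, and $d_t=\int_0^1\Delta_\omega\,d\omega$. If $\ell\in\mathcal L$, then $\Delta_\omega=\mathbb E\sum_{Q\in\mathcal P(\ell,t)}\delta_{Q\cap S_\omega}$ also lies in $\mathcal L$.

For $u\in V_t$ we have $\phi_t(u)=1$. Since $2(1-e^{-1})>1$, it follows that $d_t(u,v)\ge1$ whenever $\ell(u,v)>t$. So every $d_t$-ball of radius less than $1$ about $u$ has at most $s(t)/\gamma$ points. Therefore
$$\xi|V_t|\le\Gamma_{s(t)}(d_t)\le A_{s(t)}(\beta)+\beta w(d_t).$$

Finally, $d_t(x,z)\le4\ell(x,z)/t$, and $d_t(x,z)=0$ when both windows vanish. By (2), $\int_0^\infty w(d_t)\,dt\le15w(\ell)$. Integrating the last display over $t$ proves the claim, and with it Lemma 6. ∎

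**Lemma 7.** There is a random hierarchy, depending only on $G$ and $\varepsilon$, with the following property. For every $p\le1/2$ and every labeling $y$, its nearest neighbor rule at rate $(1+\varepsilon)p$ satisfies
$$\mathrm{Err}(y)\le C_\varepsilon\,U(\mathrm{cut}(y)).$$
Here $U$ is computed at rate $p$, and $C_\varepsilon$ depends only on $\varepsilon$.

**Proof.** *Construction.* Put $K=2M$ and $\beta_j=K^j\xi n/(2W)$ for $j\in\mathbb Z$. Let $J$ be least with $\beta_J\ge n/w_{\min}$. Let $c_j$ be the identity for $j\le0$ and a constant map for $j\ge J$. For $0<j<J$, obtain $c_j$ from $c_{j-1}$ by Lemma 6 with $\beta=\beta_j$.

Write $s_j(u)=|[u]_{c_j}|$. For all $j$, all $s$ and all $\ell\in\mathcal C$,
$$\mathbb E\sum_u\ell(u,c_j(u))\le K\beta_jw(\ell),\tag{5}$$
$$\mathbb E\,\#\{u:s_j(u)\le s\}\le MA_s(\beta_j).\tag{6}$$

For $j\le0$, (5) is trivial, and (6) holds because the discrete metric gives $A_s(\beta_j)\ge\xi n/2$. For $0<j<J$, use Lemma 6 and induction, noting that $M(\beta_j+K\beta_{j-1})=K\beta_j$. For $j\ge J$, connectivity gives $\ell(u,v)\le w(\ell)/w_{\min}$, which implies (5). The count in (6) then vanishes unless $s=n$, and $A_n(\beta_j)\ge\Gamma_n(0)\ge\xi n$.

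*Errors at one level.* Put $\Phi=\mathrm{cut}(y)$, $m=-\ln(1-p)$ and $\lambda=-\ln(1-(1+\varepsilon)p)\ge(1+\varepsilon)m$. Let $b_j(u)$ be the fraction of $[u]_{c_j}$ whose label differs from $y_u$. By the triangle inequality and (5) with $\ell=\delta_y$,
$$\mathbb E\sum_ub_j(u)\le2K\beta_j\Phi.\tag{7}$$

Condition on the hierarchy, and write $s=s_{j-1}(u)$ and $s'=s_j(u)$. A vertex that joins the module of $u$ at level $j$ is the one copied with probability
$$e^{-\lambda s}\,\frac{1-e^{-\lambda(s'-s)}}{s'-s}\le e^{-\lambda s}\min\Big(\lambda,\frac1{s'-s}\Big)\le\frac{(1+\lambda s)e^{-\lambda s}}{s'}.$$
So $u$ copies wrongly at level $j$ with probability at most $F(\lambda s_{j-1}(u))\,b_j(u)$. Here $F(x)=(1+x)e^{-x}$ is decreasing and at most $1$.

*Growth of the modules.* Fix $\beta>0$, and choose $k$ with $\beta\le\beta_k<K\beta$. Put $\sigma_i=i\gamma^2(\ln K)/m$. If $s\le\sigma_i$, comparing integrands gives $\Gamma_s\le e^{ms/\gamma^2}\Psi\le K^i\Psi$. Hence $A_s(\beta_{k+i})\le K^iA(\beta)$, and (6) gives
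$$\mathbb E\,\#\{u:s_{k+i}(u)\le\sigma_i\}\le MK^iA(\beta).\tag{8}$$
Also $\lambda\sigma_i\ge\alpha i\ln K$, where $\alpha=(1+\varepsilon)\gamma^2>1$.

*Summation.* Let $i(u)$ be the least $i\ge1$ with $s_{k+i}(u)\le\sigma_i$. For $0\le i<i(u)$, a wrong copy at level $k+i+1$ has probability at most $F(\alpha i\ln K)\,b_{k+i+1}(u)$. The probability that no annotation is found by level $k+i(u)$ is at most $K^{-\alpha(i(u)-1)}$. By (7) and (8),
$$\mathrm{Err}(y)\le2K\Phi\Big(\sum_{j\le k}\beta_j+\sum_{i\ge0}(1+\alpha i\ln K)K^{-\alpha i}\beta_{k+i+1}\Big)+MA(\beta)\sum_{i\ge1}K^{i-\alpha(i-1)}.$$
Since $\alpha>1$, the series converge, and the right side is at most $C_\varepsilon(A(\beta)+\beta\Phi)$. Now apply (1). ∎

## Results

### Optimality of the New Distances

Statements about running time assume rational inputs.

**Theorem 1.** For every connected weighted network and every $\varepsilon\in(0,1)$, there is a random hierarchy with the following property. For every $p\le1/2$, its nearest neighbor rule at rate $(1+\varepsilon)p$ satisfies (A), (B) and (C), where the competing guarantees and $R$ are taken at rate $p$. The constant depends only on $\varepsilon$. A hierarchy satisfying (B) and (C) can be sampled in polynomial time.

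**Theorem 2.** For every connected weighted network and all annotation probabilities $p_v\in[p,1)$, with $p\le1/2$, there is a random metric without ties whose nearest neighbor rule satisfies (A), (B) and (C) with a universal constant. The metric depends on the $p_v$, and the rule has the same annotation probabilities as its competitors. A metric satisfying (B) and (C) can be sampled in polynomial time.

**Proof of Theorems 1 and 2.** Take $\mathcal C=\mathcal L$, and combine Lemma 3 with Lemma 7 or Lemma 4. Since $\Lambda\le45\ln(1/p)$, this gives all three bounds.

Taking $\mathcal C=\mathcal M$ instead still gives (B) and (C). This cone has $O(n^3)$ defining inequalities. Up to a constant, each summand of $\Gamma_s$ is a sum of the sorted values $\min(1,d(u,v))$ with nonnegative, nonincreasing coefficients. So $\Gamma_s$, like $\Psi$, is a minimum of affine functions, and an active one can be found by sorting. The ellipsoid method therefore computes $A(\beta)$ and $A_s(\beta)$.

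The choices needed by Lemma 1 are explicit: a sorting step in Lemma 4, and two greedy clusterings in Lemma 6. Both constructions have polynomially many levels. ∎

The random copy in Theorem 1 may be replaced by a majority vote among the annotated members of the same module. If that vote is wrong, at least half of those members carry a wrong label, so the error at most doubles.

### The Price of Voting

**Theorem 3.** For every sufficiently small $p$, there is an unweighted network with $n=\Theta(p^{-2})$ vertices on which the following hold.

1. At rate $p$, some predictor has the guarantee $(n^{0.97},\,20/\log_2n)$.
2. At any rate up to $2p$, every vote has $\mathrm{Err}(y)\ge2^{-16}n$ for some binary $y$ with $\mathrm{cut}(y)\le n/2$.

In particular, $R(n/2)+1/p=O(n/\ln(1/p))$. So for votes, the factor $\ln(1/p)$ in (B) and (C) cannot be replaced by one of smaller order.

**Proof.** Take the hypercube $\{0,1\}^k$ with $k=\lceil2\log_2(1/p)\rceil$, so that $n^{-1/2}\le p\le\sqrt2\,n^{-1/2}$. By the entropy bound for binomial sums, at most $n^{0.47}$ sets of coordinates have size at most $k/10$.

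For part 1 we use the low-degree algorithm [23]. The Fourier coefficients of $f=(-1)^y$ satisfy $\sum_S|S|\hat f(S)^2=2\,\mathrm{cut}(y)/n$ [24]. For $|S|\le k/10$, estimate $\hat f(S)$ by $(pn)^{-1}\sum_{x\in T}f(x)\chi_S(x)$, where $\chi_S$ is the parity character. This estimate is unbiased and has variance at most $1/(pn)\le n^{-1/2}$. Predict the sign of the resulting polynomial. Each error contributes at least $1$ to its squared distance from $f$, so Parseval's identity gives
$$\mathrm{Err}(y)\le n\Big(n^{0.47}n^{-1/2}+\frac{10}k\cdot\frac{2\,\mathrm{cut}(y)}n\Big).$$

For part 2, draw 14 coordinates independently and uniformly, and let $I$ be the set drawn. Let $y$ be the indicator of agreement on $I$ with a uniformly random vertex. Then $\mathrm{cut}(y)=|I|2^{-|I|}n\le n/2$.

Fix $u$. With probability at least $1-2pn^{0.47}\ge1/2$, no annotated vertex lies within Hamming distance $k/10$ of $u$. Fix such a $T$ and the voting weights. Each $v\in T$ agrees with $u$ on $I$ with probability at most $0.9^{14}<1/4$. So, with probability at least $1/2$ over $I$, the agreeing vertices hold less than half of the weight.

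Given such an $I$, we have $y_u=1$ with probability at least $2^{-14}$, and then the vote is wrong. Thus $u$ is mislabeled with probability at least $2^{-16}$. Summing over $u$ and choosing a worst $y$ proves part 2. ∎

### Comparison with DSD

Cao et al. [5] report votes among the ten nearest DSD neighbors, with half of the annotations withheld.

**Proposition 4.** For every even $n\ge14$, there is a labeled unweighted network on $n$ vertices where, at rate $1/2$, this vote makes at least $(n-10)/3$ expected errors. The rule of Theorem 2 makes $O(1)$ expected errors on the same instance.

**Proof.** Designate ten vertices of $K_n$ as hubs, and delete a perfect matching $u\leftrightarrow u'$ among the others. Let $P$ be the transition matrix of the random walk, and let $\pi$ be its stationary distribution. By Lemma 3 of [5], $\mathrm{DSD}(u,v)=\|x\|_1$, where $x$ is the unique row vector with sum zero and $x(I-P)=e_u-e_v$. For a non-hub $u$, substitution verifies the following.

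| Vertex $v$ | Solution $x$ | $\mathrm{DSD}(u,v)$ |
|---|---|---|
| $u'$ | $e_u-e_{u'}$ | $2$ |
| another non-hub | $(1-\frac1n)(e_u-e_v)-\frac1n(e_{u'}-e_{v'})$ | $2$ |
| a hub | $(1-\frac1n)(e_u-e_v)+\frac1n(\pi-e_{u'})$ | less than $2$ |

So the ten nearest neighbors of every non-hub are the hubs. Give the hubs one label and all other vertices another. A non-hub is mislabeled whenever it is unannotated and some hub is annotated, which has probability greater than $1/3$.

For comparison, a binary labeling whose smaller class has $s$ vertices has cut at least $s(n/2-1)$. Copying from a uniformly random annotated vertex makes at most $2s+1$ expected errors, so this vote has the guarantee $(1,4/(n-2))$. Our labeling has cut $10(n-10)$, and (B) gives the result. ∎

## Discussion

The experiments of Cao et al. [5] suggested that a simple vote with a well-chosen distance can compete with global optimization. For independent, correct annotations and concave worst-case bounds in the cut size, we have determined how far this holds. A nearest neighbor rule matches all label-blind weighted votes up to a constant. The largest possible gap between such votes and unrestricted algorithms is $\Theta(\log(1/p))$. It depends on how sparse the annotations are, but not on the size, diameter or degrees of the network.

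These results do not say that our distances would outperform DSD on the yeast network. The constants are large, the bounds are expectations over a random distance, and real labelings may be much easier than the worst labelings with the same cut. We have run no experiments. It remains open whether (A) can be achieved in polynomial time, whether the hierarchy can be made deterministic, and whether the extra annotations in Theorem 1 are needed.

## References

1. Schwikowski B, Uetz P, Fields S (2000) A network of protein-protein interactions in yeast. Nat Biotechnol 18: 1257–1261.
2. Vazquez A, Flammini A, Maritan A, Vespignani A (2003) Global protein function prediction from protein-protein interaction networks. Nat Biotechnol 21: 697–700.
3. Nabieva E, Jim K, Agarwal A, Chazelle B, Singh M (2005) Whole-proteome prediction of protein function via graph-theoretic analysis of interaction maps. Bioinformatics 21: i302–i310.
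4. Zhu X, Ghahramani Z, Lafferty J (2003) Semi-supervised learning using Gaussian fields and harmonic functions. Proc ICML.
5. Cao M, Zhang H, Park J, Daniels NM, Crovella ME, Cowen LJ, Hescott B (2013) Going the distance for protein function prediction: a new distance metric for protein interaction networks. PLoS ONE 8: e76339.
6. Boehnlein E, Chin P, Sinha A, Lu L (2014) Computing diffusion state distance using Green's function and heat kernel on graphs. arXiv:1410.3168.
7. Cowen L, Devkota K, Hu X, Murphy JM, Wu K (2020) Diffusion state distances: multitemporal analysis, fast algorithms, and applications to biological networks. arXiv:2003.03616.
8. Herbster M, Lever G, Pontil M (2008) Online prediction on large diameter graphs. Proc NIPS.
9. Cesa-Bianchi N, Gentile C, Vitale F, Zappella G (2012) Random spanning trees and the prediction of weighted graphs. arXiv:1212.5637.
10. Fakcharoenphol J, Kijsirikul B (2008) Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv:0809.2075.
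11. Räcke H (2008) Optimal hierarchical decompositions for congestion minimization in networks. Proc STOC: 255–264.
12. Even G, Naor J, Rao S, Schieber B (1999) Fast approximate graph partitioning algorithms. SIAM J Comput 28: 2187–2214.
13. Andersen R, Feige U (2009) Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631.
14. Carr R, Vempala S (2002) Randomized metarounding. Random Struct Algorithms 20: 343–352.
15. Grötschel M, Lovász L, Schrijver A (1988) Geometric Algorithms and Combinatorial Optimization. Springer.
16. Deza M, Laurent M (1997) Geometry of Cuts and Metrics. Springer.
17. Lee JR, Naor A (2005) Extending Lipschitz functions via random metric partitions. Invent Math 160: 59–95.
18. Calinescu G, Karloff H, Rabani Y (2001) Approximation algorithms for the 0-extension problem. Proc SODA.
19. Fakcharoenphol J, Rao S, Talwar K (2004) A tight bound on approximating arbitrary metrics by tree metrics. J Comput Syst Sci 69: 485–497.
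20. Assouad P (1983) Deux remarques sur l'estimation. C R Acad Sci Paris 296: 1021–1024.
21. Mettu RR, Plaxton CG (2003) The online median problem. SIAM J Comput 32: 816–832.
22. Lin G, Nagarajan C, Rajaraman R, Williamson DP (2010) A general approach for incremental approximation and hierarchical clustering. SIAM J Comput 39: 3633–3669.
23. Linial N, Mansour Y, Nisan N (1993) Constant depth circuits, Fourier transform, and learnability. J ACM 40: 607–620.
24. O'Donnell R (2014) Analysis of Boolean Functions. Cambridge University Press.
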